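\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\rea{\mathbb{R}}
\def\com{\mathbb{C}}
\def\col{\mathrm{col}}
\def\cali{{\cal I}}
\def\calj{{\cal J}}
\def\call{{\cal L}}
\def\bfe{\mathbf{e}}
\def\bul{\noindent $\bullet\;\;$}

\title{\LARGE \bf A Flux and Speed Observer for Induction Motors with Unknown Resistances, Leakage, Inertia and Constant Load Torque that Needs Only One Voltage Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fifth-order model of the voltage-fed induction motor with constant load torque, measuring only stator current and voltage. The only known constants are the number of pole pairs and the ratio of mutual to rotor inductance, which these measurements cannot reveal. We prove that one switching of the voltage between two constant values determines the flux, the speed, the resistances, the inductances and the load torque, from every initial state. It also determines the inertia unless the rotor stays at rest. An observer made of stable filters and a global, nonconvex polynomial minimization recovers these quantities exactly from noise-free data at all times after the switching. For an arbitrary bounded voltage, it is exact in finite time unless a second motor produces the same data forever. If the speed is bounded and switchings recur uniformly, the observer converges exponentially without exact initialization and is robust to measurement noise.
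\end{abstract}

\section{INTRODUCTION}

A drive without mechanical sensors must infer the flux and the speed of an induction motor (IM) from the stator terminals, usually with poor knowledge of the parameters and the load \cite{MTV}. Convergence proofs for adaptive observers assume that certain internal signals are sufficiently excited, which is hard to verify before the motor runs. Pyrkin {\em et al.} \cite{PYR} designed a global observer for unknown rotor resistance and load torque under two such assumptions. They left open the tasks of sharpening them and of finding verifiable modes of operation. Both tasks are treated here, for a larger problem.\\

\noindent {\bf Adaptive Observer Problem} For the fifth-order voltage-fed IM with constant parameters and load, suppose that
\begin{itemize}
\item the stator current and voltage are {\em measured};
\item the number of pole pairs and the ratio of mutual to rotor inductance are {\em known};
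\item the resistances, inductances, leakage, inertia and load torque are otherwise {\em unknown}.
\end{itemize}
Reconstruct the flux, the speed and the unknown constants, globally and without differentiation or open-loop integration, under a condition on the {\em voltage alone}.\\

Our condition is that the voltage switches once between two constant values. Every nonconstant waveform of an ideal inverter with a constant dc link satisfies it. With noise-free data the estimates are exact after the switching, except for the inertia of a rotor that has not moved (Propositions \ref{pro1} and \ref{pro2}). For any other bounded voltage, the observer is exact in finite time unless the data are ambiguous for every observer (Proposition \ref{pro2}). In the setting of \cite{PYR} this requirement is strictly weaker than the assumptions made there (Corollary \ref{cor1}). With bounded speed and uniformly recurring switchings we also obtain exponential convergence and a noise bound (Proposition \ref{pro3}). The price is computational: the gradient laws of \cite{PYR} are replaced by the global minimization of a polynomial in at most nine variables.\\

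\noindent {\bf State of the Art} We mention the work closest to ours.

\bul {\em Known parameters.} The sensorless IM has indistinguishable trajectories even in this case \cite{IBA}, so some condition is unavoidable. Bernard {\em et al.} \cite{BER} give a globally convergent observer under uniform observability conditions.

\bul {\em Unknown rotor resistance.} Campbell {\em et al.} \cite{CAM} obtain the rotor time constant as a root of a polynomial whose coefficients involve derivatives of the measurements. In \cite{PYR}, asymptotic convergence is established when two determinants of filtered signals are not square integrable. The speed and load estimators are analyzed there with the true flux and resistance in place of their estimates. A finite-time variant under interval excitation is given in \cite{OVC}.

\bul {\em Unknown electrical parameters.} \c{T}iclea and Besan\c{c}on \cite{TB1,TB2} immerse the IM into a state-affine system and estimate the flux, the speed and the identifiable electrical parameters. Observers of this type need the enlarged system to be persistently excited.

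\bul {\em General designs.} Yi {\em et al.} \cite{YI1} reconstruct the state of a state-affine system exactly, assuming observability on an interval. In \cite{YI2} a nonlinear cost is minimized, assuming that a differential observability map is an injective immersion. Pulse-width modulation is used as a source of signal injection, through averaging, in \cite{SUR}.

We know of no earlier proof that a condition on the voltage alone makes the sensorless IM globally identifiable for all parameters and initial states.\\

\noindent {\bf About the Paper} The solution has three ingredients.
\begin{enumerate}
\item[{\bf C1}] A regression that is linear in a vector of products of the unknowns. The lifting follows the idea of \cite{TB1,TB2}, and the filters follow \cite{KRE,PYR,YI1}.
\item[{\bf C2}] Minimization over the physical unknowns instead of the lifted vector, as was done for IM parameter identification in \cite{WAN}.
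\item[{\bf C3}] A proof that one switching determines the motor. This is the main novelty. Its first step, reading the leakage inductance from the change of slope of the current, is common practice. The rest uses analytic continuation and the poles of a hypothetical second solution.
\end{enumerate}

Section \ref{sec2} fixes the model and Section \ref{sec3} derives the regression. Identifiability is proved in Section \ref{sec4}. The observer is given and compared with \cite{PYR} in Section \ref{sec5}, and its robustness is the subject of Section \ref{sec6}. Three lemmas are proved in the Appendix.\\

\noindent {\bf Notation.} We identify $\rea^2$ with $\com$, writing $z=z_1+jz_2$ and $z\wedge u:=\mathrm{Im}(\bar z u)$. The letter $i$ is always the current, and $\rea_+:=(0,\infty)$. A star denotes the conjugate transpose and $\bfe_n$ is the $n$th unit row vector. A prime marks the quantities of a second motor, and $\tilde z:=z'-z$.

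\section{PROBLEM FORMULATION}
\label{sec2}

The model, as in \cite{PYR}, is
\begin{align*}
\dot\lambda &= -\Big(\frac{R_r}{L_r}I_2-n_p\omega\calj\Big)\lambda+R_r\beta i,\\
\sigma L_s\frac{di}{dt}&=-(R_s+R_r\beta^2)i+\beta\Big(\frac{R_r}{L_r}I_2-n_p\omega\calj\Big)\lambda+v,\\
J\dot\omega&=-n_p\beta\lambda^\top\calj i-T_L .
\end{align*}
Here $\lambda$ is the rotor flux, $\omega$ the speed and $y:=(i,v)$ the measured stator current and voltage. The constants are the resistances $R_s,R_r$, the inductances $L_s,L_r,M$, the inertia $J$, the load torque $T_L$ and the number of pole pairs $n_p$. Further, $\beta:=M/L_r$, $\sigma:=1-M^2/(L_sL_r)>0$, and $\calj$ is the rotation by $\pi/2$, that is, multiplication by $j$. The voltage is Lebesgue measurable and bounded throughout.

Introduce the constants
\begin{gather*}
R:=R_s,\quad \ell:=\sigma L_s,\quad \alpha:=R_r/L_r,\quad \rho:=\beta^2R_r,\\
k:=n_p^2/J,\quad d:=n_pT_L/J,
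\end{gather*}
and the signals
\begin{gather*}
x:=\beta\lambda,\quad \psi:=x+\ell i,\quad w:=n_p\omega,\\
A:=-\alpha+jw,\quad \tau:=x\wedge i=\psi\wedge i.
\end{gather*}
The model becomes
\begin{subequations}
\label{im}
\begin{align}
\dot x&=Ax+\rho i, \label{ima}\\
\dot\psi&=v-Ri, \label{imb}\\
\dot w&=k\,\psi\wedge i-d. \label{imc}
\end{align}
\end{subequations}
Given \eqref{imb}, equation \eqref{ima} is equivalent to
\begin{equation}
\label{cur}
\ell\frac{di}{dt}=g(\xi,y):=v-(R+\rho)i-A(\psi-\ell i),
\end{equation}
where the nine real unknowns are collected in
$$
\xi:=(\psi,w,\theta),\quad \theta:=(R,\ell,\alpha,\rho,k,d)\in\Theta_0:=\rea_+^5\times\rea .
$$
By a {\em motor} we mean a parameter $\theta\in\Theta_0$ together with a solution of \eqref{im}. The physical quantities are recovered from
\begin{equation}
\label{phys}
\begin{gathered}
\lambda=\frac{\psi-\ell i}{\beta},\quad \omega=\frac{w}{n_p},\quad R_r=\frac{\rho}{\beta^2},\quad L_r=\frac{R_r}{\alpha},\\
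L_s=\ell+\frac{\rho}{\alpha},\quad J=\frac{n_p^2}{k},\quad T_L=\frac{n_pd}{k}.
\end{gathered}
\end{equation}

\begin{remark}\rm
The constants $\beta$ and $n_p$ do not appear in \eqref{im}, so they cannot be identified from $y$. We use them only in the conversion \eqref{phys}.
\end{remark}

The following facts are proved in the Appendix.

\begin{lemma}
\label{lem1}
Solutions of \eqref{im} have no finite escape time, forward or backward. Moreover:
\begin{enumerate}
\item[(i)] The signals $x$, $i$ and $Ax$ are bounded on $[0,\infty)$. If $v\equiv0$, then $x\to0$.
\item[(ii)] If $v$ is a nonzero constant and $w(t)=\gamma t+O(1)$ as $t\to\infty$, then $\gamma=0$.
\end{enumerate}
\end{lemma}

\section{A REGRESSION EQUATION}
\label{sec3}

Call {\em candidate} any solution $\xi(\cdot)$ of \eqref{imb}, \eqref{imc} driven by the given $y$, with constant $\theta\in\Theta_0$. A candidate is defined for all $t\ge0$ and is determined by its value at one instant. It is a motor producing $y$ on an interval if and only if \eqref{cur} holds there. We then say that it is {\em consistent} on that interval.

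Define
\begin{align*}
m_a&:=\col(1,R,\ell,\psi),\\
m_b&:=\col(d,k,kR,k\psi_1,k\psi_2,A),\\
m(\xi)&:=\col(1,\ \ell,\ R+\rho,\ m_a\otimes m_b)\in\com^{27}.
\end{align*}
Along a candidate, $\dot m_a=N_am_a$ and $\dot m_b=N_bm_b$. The first three rows of $N_a$ and of $N_b$ are zero. The last row of $N_a$ is $[\,v\ \ {-i}\ \ 0\ \ 0\,]$, and the last three rows of $N_b$ are
$$
\begin{bmatrix}
0&v_1&-i_1&0&0&0\\
0&v_2&-i_2&0&0&0\\
-j&0&0&ji_2&-ji_1&0
\end{bmatrix}.
$$
Entries $21$ and $27$ of $m$ are $\ell A$ and $\psi A$. Therefore
\begin{equation}
\label{lift}
\dot m=N(y)m,\qquad g(\xi,y)=C(y)m,
\end{equation}
with
\begin{align*}
N(y)&:=\mathrm{diag}\{0_{3\times3},\ N_a\otimes I_6+I_4\otimes N_b\},\\
C(y)&:=v\,\bfe_1-i\,\bfe_3+i\,\bfe_{21}-\bfe_{27}.
\end{align*}

Fix $a>0$. The dynamic part of the observer consists of a row vector $\zeta$ and a Hermitian matrix $G$, generated by
\begin{subequations}
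\label{fil}
\begin{align}
\dot\zeta&=-\zeta\,(aI_{27}+N(y))+C(y)+a\,i\,\bfe_2,\\
\phi&:=i\,\bfe_2-\zeta,\\
\dot G&=-aG-N^*(y)G-GN(y)+\phi^*\phi .
\end{align}
\end{subequations}
No motor parameter enters \eqref{fil}. Finally, define the real polynomial
$$
V(t,\xi):=m^*(\xi)G(t)m(\xi).
$$

\begin{lemma}
\label{lem2}
If $y$ is bounded, so are $\zeta$ and $G$. If $G(0)\ge0$, then $G(t)\ge0$. Along every candidate, $r:=\phi\,m(\xi)$ and $V$ satisfy
\begin{equation}
\label{rV}
\dot r=-ar+\ell\frac{di}{dt}-g(\xi,y),\qquad \dot V=-aV+|r|^2 .
\end{equation}
In particular, the true motor satisfies the regression equation $\phi(t)m(\xi(t))=r(0)e^{-at}$.
\end{lemma}

\begin{proof}
The matrix $N$ is strictly lower triangular. Hence each entry of $\zeta$ is a first-order filter with pole $-a$, driven by $y$ and by entries of larger index. The same holds for $G$, with the entries ordered by the sum of their indices and with $\phi$ as a further input. Boundedness follows by induction.

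Since $r=\ell i-\zeta m$, equations \eqref{lift} and \eqref{fil} give
$$
\dot r=\ell\frac{di}{dt}+a\zeta m-Cm-a\ell i,
$$
which is the first identity. For any solution of $\dot m=Nm$, whether or not it comes from a candidate,
$$
\frac{d}{dt}(m^*Gm)=-a\,m^*Gm+|\phi m|^2 .
$$
This gives the second identity and the sign of $G$.
\end{proof}

\section{IDENTIFIABILITY FROM ONE SWITCHING}
\label{sec4}

\begin{definition}
\label{def1}
A time $t_*>0$ is a {\em switching instant} if there are $t_d>0$ and constants $v_-\ne v_+$ such that $v=v_-$ on $(t_*-t_d,t_*)$ and $v=v_+$ on $(t_*,t_*+t_d)$. These two intervals are the {\em halves} of $\cali:=(t_*-t_d,t_*+t_d)$.
\end{definition}

Nothing is required of $v$ outside $\cali$. Two observations will be used repeatedly.

First, $x$ and $w$ are $C^1$ by \eqref{ima} and \eqref{imc}, and hence so is $Ax$. Denoting the jump at $t_*$ by $[\,\cdot\,]$, equation \eqref{cur} and its derivative yield
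\begin{equation}
\label{jump}
\ell\Big[\frac{di}{dt}\Big]=v_+-v_-,\qquad
\ell\Big[\frac{d^2i}{dt^2}\Big]=-(R+\rho)\Big[\frac{di}{dt}\Big].
\end{equation}
It follows that
\begin{equation}
\label{nonc}
x\ \text{is not constant on}\ \cali,
\end{equation}
since otherwise $i=-Ax/\rho$ would be $C^1$.

Second, a motor with constant voltage on an interval has a {\em continuation}, obtained by keeping that voltage forever. It solves a polynomial differential equation and does not escape, so it is real analytic. A polynomial identity among the signals of one or two motors that holds on the interval therefore holds along their continuations. The continuation serves only in the proofs and is never applied to the machine.

The next two lemmas are proved in the Appendix. The first one is the key step.

\begin{lemma}
\label{lem3}
Suppose that two motors with the same $R$, $\ell$ and $\rho$ have the same current and the same constant voltage on an open interval. Then $c:=x'-x$ is constant there. If $c\ne0$, then $x$ is constant there too.
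\end{lemma}

\begin{lemma}
\label{lem4}
If $\tau$ is constant on the interval $\cali$ of Definition~\ref{def1}, then $d=0$ and $w=\tau=0$ on $\cali$.
\end{lemma}

Our first main result is the following.

\begin{proposition}
\label{pro1}
Suppose that two motors produce the same $y$ on an interval $S$ with a switching instant in its interior. Then they have the same $R,\ell,\alpha,\rho,d$, and the same $x$ and $w$ on $S$. If $w\not\equiv0$ on $S$, they also have the same $k$. If $w\equiv0$ on $S$, then $d=0$ and every $k>0$ is consistent with $y$.
\end{proposition}

\begin{proof}
Reduce $t_d$ so that $\cali\subset S$. By \eqref{jump}, $\ell'=\ell$ and $R'+\rho'=R+\rho$.

Choose a half of $\cali$ on which $v\ne0$. The continuations of the two motors from this half have the same current. Since $\psi$ and $\psi'$ are bounded by Lemma \ref{lem1}, equation \eqref{imb} shows that the long-time average of this current equals both $v/R$ and $v/R'$. Hence $R'=R$ and $\rho'=\rho$.

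By \eqref{imb}, $c=x'-x$ is now constant on $S$. If $c\neq0$, Lemma \ref{lem3} makes $x$ constant on both halves of $\cali$, contradicting \eqref{nonc}. Thus $x'=x$, and \eqref{ima} gives $\tilde Ax=0$. As $x\not\equiv0$, we obtain $\tilde\alpha=0$ and
\begin{equation}
\label{mec}
\tilde w\,x=0,\qquad \dot{\tilde w}=\tilde k\tau-\tilde d\qquad\text{on } S .
\end{equation}

There is a half of $\cali$ on which $x\not\equiv0$. On any such half, analyticity gives $\tilde w\equiv0$, and so $\tilde k\tau=\tilde d$. If $x\equiv0$ on the other half, then $\tau=0=\tau(t_*)$ there. Consequently $\tilde w(t_*)=0$, and $\tilde k\tau=\tilde d$ on all of $\cali$.

If $\tilde k=0$, this gives $\tilde d=0$. If $\tilde k\ne0$, then $\tau$ is constant on $\cali$, and Lemma \ref{lem4} gives $d=d'=0$ and $w(t_*)=0$. So $\tilde d=0$ in both cases, and \eqref{mec} yields
$$
\frac{d}{dt}\tilde w^2=2\tilde k\,(\tilde wx)\wedge i=0 .
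$$
Hence $\tilde w\equiv0$ and $\tilde k\tau\equiv0$ on $S$. If $\tilde k\ne0$, then $\dot w=k\tau-d=0$, so $w\equiv0$ on $S$.

Conversely, if $w\equiv0$ on $S$, then $\tau=d/k$ is constant. Lemma \ref{lem4} gives $d=\tau=0$, and \eqref{imc} holds for every $k$.
\end{proof}

To express this conclusion with a single quantity, define
\begin{align*}
D(\xi,\xi'):={}&|\tilde\psi|+|\tilde w|+|\tilde R|+|\tilde\ell|+|\tilde\alpha|+|\tilde\rho|+|\tilde d|\\
&+(|w|+|d|)\,|\tilde k| .
\end{align*}
Proposition \ref{pro1} gives $D=0$ on $S$. Note that
$$
\frac{d'}{k'}-\frac dk=\frac{\tilde d}{k'}-\frac{d\,\tilde k}{kk'} .
$$
Hence, on compact sets, a multiple of $D$ bounds $|\omega\tilde J|$ and the error in every quantity of \eqref{phys} other than $J$. In particular, $T_L$ is always determined.

\begin{remark}\rm
The switching cannot be dropped. For constant $v$ and any $\ell,\alpha,\rho,k,w$, the values $i=v/R$, $x=-\rho i/A$ and $d=k\tau$ define an equilibrium, and all these equilibria produce the same $y$. Thus a piecewise constant voltage determines the flux and the speed of every motor {\em if and only if} it switches.
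\end{remark}

\section{FLUX AND SPEED OBSERVER WITH PARAMETER ESTIMATION}
\label{sec5}

\subsection{Exact reconstruction}

Let $\Theta\subseteq\Theta_0$ be any set known to contain the true parameter. The choice $\Theta=\Theta_0$ is allowed.

\begin{proposition}
\label{pro2}
Consider the filters \eqref{fil}, driven by noise-free measurements, with $\zeta(0)=i(0)\bfe_2$ and $G(0)=0$. Then $V(t,\cdot)$ attains its minimum on $\com\times\rea\times\Theta$. Let
\begin{equation}
\label{obs}
\hat\xi(t)\in\mathop{\rm argmin}_{\xi'\in\com\times\rea\times\Theta}V(t,\xi')
\end{equation}
be any minimizer.
\begin{enumerate}
\item[(i)] If $t_*$ is a switching instant, then $D(\xi(t),\hat\xi(t))=0$ for all $t>t_*$. Thus the estimates of $\lambda$, $\omega$, $R_s$, $R_r$, $L_s$, $L_r$, $\sigma$ and $T_L$ are exact. So is the estimate of $J$, unless $\omega\equiv0$ on $[0,t]$.
\item[(ii)] For any bounded voltage, exactly one of the following holds.
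\begin{enumerate}
\item[(a)] There is $t_c<\infty$ such that $\xi(t)$ is the only minimizer for all $t\ge t_c$.
\item[(b)] A second motor with $\theta'\in\Theta$ produces the same $y$ on $[0,\infty)$, and $\xi'-\xi\not\to0$. No observer then converges for both motors.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\phi(0)=0$ and $G(0)=0$, Lemma \ref{lem2} gives, along any candidate $\xi'$,
$$
r'(0)=0,\qquad V(t,\xi'(t))=\int_0^te^{-a(t-s)}|r'(s)|^2ds .
$$
By \eqref{rV}, $r'\equiv0$ on $[0,t]$ if and only if $\xi'$ is consistent on $[0,t]$. The true motor is consistent, so the minimum is zero. The minimizers are precisely the values at $t$ of the candidates with $\theta'\in\Theta$ that are consistent on $[0,t]$. Claim (i) now follows from Proposition \ref{pro1}.

For (ii), let $\dot\Phi=N(y)\Phi$ with $\Phi(0)=I_{27}$, and set
$$
{\cal K}_t:=\{z\in\com^{27}:\ \phi(s)\Phi(s)z=0\ \text{ for all } s\in[0,t]\}.
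$$
A candidate is consistent on $[0,t]$ if and only if $m(\xi'(0))\in{\cal K}_t$. These subspaces shrink as $t$ grows, so they are constant from some finite $t_c$ on. Consistency on $[0,t_c]$ therefore implies consistency on $[0,\infty)$.

If the true motor is the only such candidate with parameter in $\Theta$, then (a) holds. Otherwise (a) fails, and there is a second motor producing $y$ on $[0,\infty)$. If $\tilde\theta=0$, then $\tilde\psi$ is constant. If also $\tilde\psi=0$, then $\tilde w$ is constant. So some component of $\xi'-\xi$ is a nonzero constant, which gives (b).
\end{proof}

\begin{remark}\rm
All unknowns are estimated together. The certainty equivalence step left unanalyzed in \cite[Remark 7]{PYR} does not arise.
\end{remark}

\begin{remark}\rm
The size of problem \eqref{obs} does not grow with time. For fixed $(\psi,R,\ell)$ the vector $m$ is affine in $(w,\alpha,\rho,k,d)$, so $V$ is a convex quadratic in these five variables. For convex $\Theta$, the nonconvex search thus involves four real variables, and only two in the setting of \cite{PYR}. We do not claim that a local search finds the global minimum.
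\end{remark}

\subsection{Comparison with the earlier excitation conditions}

In \cite{PYR} only $R_r$ and $T_L$ are unknown. This corresponds to the set $\Theta$ in which $R$, $\ell$, $k$ and $L:=\rho/\alpha$ are fixed. Lemma 2 of \cite{PYR} constructs from $y$ signals $\zeta_e$ and $\Delta_e$ such that every solution of the electrical equations \eqref{ima}, \eqref{imb} satisfies
\begin{equation}
\label{old}
\zeta_e=\Delta_e\,\col(R_r,\lambda,R_r\lambda,R_r|\lambda|^2)+\varepsilon_t,
\end{equation}
where $\varepsilon_t$ decays exponentially. A further signal $\Delta_m$ is the determinant of a matrix obtained by stable linear filtering of $\lambda$. The assumptions of \cite{PYR} are $\Delta_e\notin\call_2$ and $\Delta_m\notin\call_2$.

\begin{corollary}
\label{cor1}
Take $\Theta$ as above. No switching is assumed.
\begin{enumerate}
\item[(i)] If $\Delta_e\notin\call_2$ and $\Delta_m\notin\call_2$, then alternative (a) of Proposition \ref{pro2} holds.
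\item[(ii)] Suppose that $|\lambda|$ is a nonzero constant and that $\lambda$ sweeps at least half a turn. Then $\Delta_e\in\call_2$, whereas (a) holds if and only if $\tau$ is not constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider a second motor with $\theta'\in\Theta$ that produces $y$ on $[0,\infty)$. By \eqref{imb}, $c=x'-x$ is constant.

(i) Subtracting the two instances of \eqref{old} shows that $\Delta_e\tilde R_r$ and $\Delta_e c$ are in $\call_2$. Hence $\tilde R_r=0$ and $c=0$, so that $\tilde wx=0$ and $\dot{\tilde w}=-\tilde d$. Since $\Delta_m\notin\call_2$, we have $x\not\equiv0$. The affine function $\tilde w$ then vanishes on an interval, and the two motors coincide.

(ii) Write $\dot x=j\Omega(t)x$ with $\Omega$ real. For the two motors, \eqref{ima} reads
$$
Li=x+j\frac{\Omega-w}{\alpha}x,\qquad Li=x+c+j\frac{\Omega x-w'(x+c)}{\alpha'} .
$$
If $c\ne0$, there is an instant at which $x$ is a real multiple of $c$. At that instant the two right-hand sides have different components along $c$. Hence $c=0$. The first equation gives $(\Omega-w)/\alpha=L\tau/|x|^2$, and the second becomes equivalent to
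\begin{equation}
\label{slip}
\tilde w=-\tilde\alpha L\tau/|x|^2 .
\end{equation}
The mechanical equation of the second motor reduces to $\dot{\tilde w}=-\tilde d$. As $\tau$ is bounded, these two conditions can be met with $\tilde\alpha\ne0$ if and only if $\tau$ is constant. With $\tilde\alpha=0$ they give the true motor.

Finally, whatever $\tau$ is, \eqref{slip} defines for each $\alpha'$ a solution of the electrical equations with the same $y$. So \eqref{old} holds for different values of $R_r$, which forces $\Delta_e\in\call_2$.
\end{proof}

\begin{remark}\rm
Constant flux magnitude is the usual regime of field-oriented control. In this regime the regression \eqref{old} carries no information on $R_r$, while any variation of the torque suffices for \eqref{obs}.
\end{remark}

\section{EXPONENTIAL CONVERGENCE AND ROBUSTNESS}
\label{sec6}

Proposition \ref{pro2} uses exact data, exact initialization and exact minimization. All three can be relaxed when the inverter keeps switching.

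\begin{assumption}
\label{ass1}
There are $H,t_d,\delta>0$ such that every interval $[t-H,t]$ with $t\ge H$ contains an interval $(t_*-t_d,t_*+t_d)$ as in Definition \ref{def1}, with $|v_+-v_-|\ge\delta$.
\end{assumption}

This again concerns the voltage only, and the other pulses may be arbitrarily short. We use the inequality of {\L}ojasiewicz in the form of \cite[Theorem 6.4]{BM}: if $f_1,f_2$ are subanalytic functions on the same set, with compact graphs, and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_2|\le K|f_1|^\mu$ for some $K,\mu>0$.

\begin{proposition}
\label{pro3}
Let Assumption \ref{ass1} hold, and suppose that $\xi(t)$ remains in a known compact set $\Xi\subset\com\times\rea\times\Theta_0$. Start \eqref{fil} from any $\zeta(0)$ and any $G(0)\ge0$, and drive it with a measurement $y_m$ satisfying $|y_m-y|\le\epsilon\le1$. Let $\hat\xi(t)\in\Xi$ minimize $V(t,\cdot)$ over $\Xi$ to within $\epsilon$. Then there are $K,\mu>0$, independent of $\epsilon$ and of the noise, such that
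$$
D(\xi(t),\hat\xi(t))\le K\,(e^{-at}+\epsilon)^\mu\qquad\text{for all } t\ge0 .
$$
In particular, the convergence is exponential when $\epsilon=0$.
\end{proposition}

\begin{proof}
By compactness it suffices to consider $t\ge H$. Put $E:=e^{-at}+\epsilon$ and $S:=[t-H,t]$. All constants below are independent of $t$, $\epsilon$ and the noise. A quantity is called {\em small} if it is $O(E^\mu)$ for some such constant $\mu>0$.

{\em Step 1: the residual is small.} By Lemma \ref{lem2}, $\zeta$ and $G$ are bounded and $G\ge0$. Let candidates still be driven by the noise-free $y$, and put $r:=\ell i-\zeta m$. Since $N$ and $C$ are affine in the real components of $y$, both identities \eqref{rV} hold up to $O(\epsilon)$ while a candidate stays in a fixed bounded set. For the true motor this gives $r(s)=O(e^{-as}+\epsilon)$, and then $V(t,\xi(t))=O(E)$. Hence $V(t,\hat\xi(t))=O(E)$.

Let $\xi'$ be the candidate with $\xi'(t)=\hat\xi(t)$. On $S$ it stays in a fixed compact box in $\com\times\rea\times\Theta_0$ containing $\Xi$. Integrating the second identity over $S$ and using $V\ge0$ gives $\int_S|r'|^2=O(E)$. The derivative of $r'$ is bounded, because $di/dt$ is. Therefore $\sup_S|r'|=O(E^{1/3})$. Let $t_*$ be the switching instant in $S$ given by Assumption \ref{ass1}. By the first identity,
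$$
u(s):=\int_{t_*}^s\Big(\ell'\frac{di}{dt}-g(\xi',y)\Big)
$$
is small, uniformly on $S$.

{\em Step 2: the error at $t_*$ is small.} The number
$$
\Lambda:=\int_{-t_d}^{t_d}|u(t_*+s)|^2ds
$$
is a fixed function of $(\xi(t_*),\xi'(t_*),i(t_*),v_-,v_+)$. It is real analytic, since the solutions depend analytically on these data and do not escape. The data range in a fixed compact semialgebraic set on which $|v_+-v_-|\ge\delta$. At a point of this set where $\Lambda=0$, the candidate is consistent on $\cali$, so $D=0$ by Proposition \ref{pro1}. As $D$ is continuous and semialgebraic, the {\L}ojasiewicz inequality shows that $D(\xi(t_*),\xi'(t_*))$ is small.

{\em Step 3: the error at $t$ is small.} By Step 2, the constants $\tilde R,\tilde\ell,\tilde\alpha,\tilde\rho,\tilde d$ and $\tilde kd$ are small. Since $\dot{\tilde\psi}=-\tilde Ri$, so is $\tilde\psi$ on $S$. Subtracting \eqref{cur} and \eqref{imc} for the true motor, we get on $S$
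$$
\dot u=j\tilde wx+\text{small},\qquad \dot{\tilde w}=\tilde k\tau+\text{small}.
$$
Thus $\tilde wx$ has a small primitive and a bounded derivative on $S$, which makes it small. It follows that
\begin{align*}
\frac{d}{dt}\tilde w^2&=2\tilde k\,(\tilde wx)\wedge i+\text{small},\\
\frac{d}{dt}(\tilde kw-k\tilde w)&=-\tilde kd+\text{small}
\end{align*}
are both small. Since $\tilde w$ and $\tilde kw$ are small at $t_*$, they are small at $t$.
\end{proof}

\begin{remark}\rm
By Lemma \ref{lem1}, a compact set $\Xi$ containing the trajectory exists if and only if the speed is bounded, as is also assumed in \cite{PYR}. Since $G$ is bounded, $V(t,\cdot)$ is Lipschitz on $\Xi$ uniformly in $t$. For $\epsilon>0$, a search over one fixed finite grid therefore provides an admissible $\hat\xi$.
\end{remark}

\section{CONCLUSIONS}

For the ideal IM model with constant load, and with $n_p$ and $M/L_r$ given, one switching of the voltage determines the flux, the speed, the electrical parameters and the load. It also determines the inertia if the rotor moves. With noise-free data, the observer \eqref{fil}, \eqref{obs} recovers them immediately after the switching. For general bounded voltages it is exact in finite time unless the data are ambiguous.

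The constants in Proposition \ref{pro3} are not explicit, and the noise gain may be large when the pulses are short. No simulations or experiments are reported. Explicit noise bounds, an update law that avoids global minimization, and models with friction or magnetic saturation remain open.

\appendix

\section*{Proof of Lemma \ref{lem1}}

In the coordinates $(x,\psi)$ the electrical equations are
\begin{equation}
\label{xpsi}
\dot x=\Big(A-\frac\rho\ell\Big)x+\frac\rho\ell\psi,\qquad
\dot\psi=v-\frac R\ell(\psi-x).
\end{equation}
Whatever the speed, $W:=|\psi|^2/(2R)+|x|^2/(2\rho)$ satisfies
\begin{equation}
\label{W}
\dot W=\frac1R\mathrm{Re}(\bar\psi v)-\ell|i|^2-\frac\alpha\rho|x|^2 .
\end{equation}
Hence $|\dot W|$ and $|\dot w|$ are bounded by a multiple of $W+1$, which excludes finite escape in either direction.

(i) From \eqref{W}, $\dot W\le-K_1W+K_2|v|^2$ for some $K_1,K_2>0$. So $x$, $\psi$ and $i$ are bounded, and they tend to zero if $v\equiv0$. Then $\dot\psi$ and $\dot w$ are bounded too. The signal $\eta:=\dot x$ obeys
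\begin{equation}
\label{eta}
\dot\eta=\Big(A-\frac\rho\ell\Big)\eta+j\dot wx+\frac\rho\ell\dot\psi .
\end{equation}
The real part of $A-\rho/\ell$ is a negative constant and the forcing is bounded. Thus $\eta$ and $Ax=\eta-\rho i$ are bounded.

(ii) Suppose $\gamma\ne0$. Since $Ax$ is bounded, $x=O(1/t)$. The second equation in \eqref{xpsi} gives $\psi=\ell v/R+O(1/t)$. Hence $i=v/R+O(1/t)$ and $\dot\psi=O(1/t)$, and \eqref{eta} gives $\eta=O(1/t)$. Therefore
\begin{align*}
x&=\frac{\eta-\rho i}{A}=\frac{j\rho v}{R\gamma t}+O(t^{-2}),\\
\tau&=-\frac{\rho|v|^2}{R^2\gamma t}+O(t^{-2}).
\end{align*}
Integrating \eqref{imc}, we find
$$
w=-d\,t-\frac{k\rho|v|^2}{R^2\gamma}\log t+O(1),
$$
which contradicts $w=\gamma t+O(1)$.

\section*{Proof of Lemma \ref{lem3}}

By \eqref{imb}, $c$ is constant. Assume, for a contradiction, that $c\ne0$ and that $x$ is not constant. Pass to the continuations, defined on $[0,\infty)$ after a time shift. We have $v\ne0$, since otherwise $x$ and $x'$ would both tend to zero.

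Dividing $x,x',i,v$ by $c$ and multiplying $k,k'$ by $|c|^2$ preserves \eqref{im}, so we may take $c=1$. Then \eqref{ima} gives
\begin{equation}
\label{b}
b:=Ax=A'(x+1).
\end{equation}
Thus $\tilde Ax=-A'$, which never vanishes, and
\begin{equation}
\label{rat}
x=-A'/\tilde A,\qquad b=-AA'/\tilde A .
\end{equation}
The real and imaginary parts of $\tilde Ax=-A'$ are
\begin{equation}
\label{reim}
\tilde\alpha x_1+\tilde wx_2=-\alpha',\qquad \tilde wx_1-\tilde\alpha x_2=-w' .
\end{equation}

{\em Step 1: a first integral.} Let $q:=w'/k'-w/k$. Since $\tau'-\tau=i_2$,
\begin{equation}
\label{dq}
\dot q=i_2+\text{const}.
\end{equation}
By \eqref{imb}, the derivative of $Rq+\psi_2$ is a constant $\kappa$. Hence $Rq=\kappa t+O(1)$.

From \eqref{b} we have $1=b/A'-b/A$, and $b$ is bounded by Lemma \ref{lem1}. So there is $K$ such that $\min\{|w|,|w'|\}\le K$ at all times. Suppose $\kappa\ne0$. On some half-line, the closed sets $\{|w|\le K\}$ and $\{|w'|\le K\}$ are then disjoint, and they cover it. By connectedness one of the speeds is bounded. The other one equals $\gamma t+O(1)$ with $\gamma\neq0$, contrary to Lemma \ref{lem1}(ii). Hence $\kappa=0$, that is,
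\begin{equation}
\label{int}
Rq+x_2+\ell i_2=\text{const}.
\end{equation}

{\em Step 2: all signals are rational in the two speeds.} The complex-valued real analytic functions on $(0,\infty)$ form an integral domain. Let $F:=\com(w,w')$ be the subfield of its field of fractions generated by the speeds. It is closed under conjugation. It contains $x$ and $b$ by \eqref{rat}, hence their real and imaginary parts, and it contains $i_2$ by \eqref{int}.

Differentiating \eqref{b} gives
$$
j\dot w'(x+1)-j\dot wx+\tilde A\,(b+\rho i)=0 .
$$
Substitute \eqref{imc} for both motors and collect the terms in $i_1$. This shows that $Bi_1\in F$, where
$$
B:=\rho\tilde A-jx_2(\tilde kx+k')\in F .
$$
If $B\equiv0$, then $\rho\tilde\alpha=\tilde kx_2^2$ and $\rho\tilde w=x_2(\tilde kx_1+k')$. The first equation in \eqref{reim} becomes
$$
\rho\alpha'=-x_2^2\,(2\tilde kx_1+k').
$$
The left side is positive, so $x_2\ne0$ and $\tilde k\ne0$. Then $x_2^2=\rho\tilde\alpha/\tilde k$ is constant, and so is $x_1$ by the last display. This contradicts our assumption on $x$.

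Hence $B\not\equiv0$ and $i\in F$. By \eqref{imc}, $\dot w,\dot w'\in F$, so $F$ is closed under $d/dt$. Its transcendence degree over $\com$ is one or two, because $x$ is not constant. We exclude both values.

{\em Step 3: the transcendence degree is not two.} Otherwise $F$ is the field of rational functions in the independent variables $w,w'$. Let $\deg$ be the total degree of the numerator minus that of the denominator, with $\deg0=-\infty$. Conjugation preserves it. By \eqref{rat}, $\deg x=0$ and $\deg b=1$.

Put $n:=\max\{\deg\dot w,\deg\dot w'\}$. The chain rule gives $\deg\dot x\le n-1$, so $\rho i=\dot x-b$ has degree at most $\max\{n-1,1\}$. By \eqref{imc} for both motors, $n\le\max\{n-1,1\}$. Therefore $n\le1$ and $\deg\dot x\le0$.

Now $b_2+\rho i_2=\dot x_2$ has degree at most $0$. So does $Rq+\ell i_2$, by \eqref{int}. So does $b_2+ww'/\tilde w$, by \eqref{rat}. Combining the three, we find that
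$$
\ell\,\frac{ww'}{\tilde w}+\rho Rq
$$
has degree at most $0$. Being homogeneous of degree one, it must vanish. Thus $\ell ww'=-\rho Rq\,\tilde w$ as polynomials, which is false at $w=w'=1$.

{\em Step 4: the transcendence degree is not one.} Otherwise $F$ is an algebraic function field of one variable over $\com$. We use three standard facts \cite[Sections 1.1, 4.1 and 4.2]{STI}:
\begin{itemize}
\item the nonconstant element $x$ has a pole at some place $P$;
\item every element of $F$ has a Laurent expansion in a local parameter $z\in F$ at $P$;
\item the derivation acts as $\dot f=\dot z\,df/dz$, with $df/dz$ computed term by term.
\end{itemize}
Note that $\bar x$, $x_1$ and $x_2$ are elements of $F$ with their own expansions. The equations of both motors, their conjugates, and \eqref{b}--\eqref{int} are identities in $F$.

Let $\nu(f)$ be the order of the pole of $f$ at $P$, negative at a zero. Write $f\sim f_0$ if $f/f_0$ equals $1$ at $P$. Put $\chi:=-\dot z/z$, which is nonzero because $\dot x\ne0$, and $h:=\nu(\chi)$. The expansions give
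\begin{equation}
\label{val}
\nu(\dot f)\le\nu(f)+h,\qquad \dot f\sim\nu(f)\chi f\ \ \text{if }\nu(f)>0 .
\end{equation}

We claim that
\begin{equation}
\label{hpos}
h>0\quad\Longrightarrow\quad A\sim\nu(x)\chi .
\end{equation}
Indeed, let $h>0$. If $\nu(i)>\nu(x)$, then in the equation $\dot x+\ell\,di/dt+Ri=v$ the term $\ell\,di/dt$ has a pole of higher order than all the others, which is impossible. So $i/x$ has no pole, and $A=\dot x/x-\rho i/x\sim\nu(x)\chi$. If $h>0$ and $\bar x$ has a pole at $P$, the conjugate equations give in the same way $\bar A\sim\nu(\bar x)\chi$.

Since $A'/A=x/(x+1)$, we have $A'\sim A$. There are two cases.

{\em Case 1: $w$ has a pole at $P$.} Then $A$ and $A'$ have poles. From $\bar A=-A-2\alpha$ and its primed version we get $\bar A\sim-A\sim-A'\sim\bar A'$. As $\bar A'/\bar A=\bar x/(\bar x+1)$, the element $\bar x$ also has a pole. If $h>0$, then
$$
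\nu(x)\chi\sim A\sim-\bar A\sim-\nu(\bar x)\chi,
$$
which is impossible because both orders are positive. If $h\le0$, use \eqref{ima} to write
$$
\rho\tau=\frac{\bar x\dot x-x\dot{\bar x}}{2j}-wx\bar x .
$$
By \eqref{val} the last term has the highest pole. Therefore
$$
\nu(\tau)=\nu(w)+\nu(x)+\nu(\bar x)>\nu(w)\ge\nu(\dot w),
$$
which contradicts $\dot w=k\tau-d$.

{\em Case 2: $w$ has no pole at $P$.} Then neither has $w'$, and $h\le0$ by \eqref{hpos}. So $q$ and $\dot q$ have no pole. By \eqref{dq} and \eqref{int}, neither have $i_2$ and $x_2$. Hence $x_1=x-jx_2$ has a pole. The first equation in \eqref{reim} now forces $\tilde\alpha=0$. The second shows that $\tilde w=-w'/x_1$ vanishes at $P$. Then the positive constant $\alpha'=-\tilde wx_2$ vanishes at $P$. This last contradiction proves the lemma.

\section*{Proof of Lemma \ref{lem4}}

By \eqref{imc}, $\dot w$ is constant on $\cali$. Applying Lemma \ref{lem1}(ii) to the continuation from a half with $v\ne0$ shows that this constant is zero. On each half, \eqref{xpsi} is thus a linear time-invariant system with constant input. It is exponentially stable by \eqref{W}.

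By \eqref{nonc}, on one of the halves $(x,\psi)$ is not at equilibrium. Extend that solution of the linear system to all $t\in\rea$. By analyticity $x\wedge\psi=\ell\tau$ remains constant, while $|(x,\psi)|\to\infty$ as $t\to-\infty$. Consider the rescaled functions
$$
t\mapsto\frac{(x,\psi)(t-n)}{|(x,\psi)(-n)|},\qquad n=1,2,\dots,
$$
for $n$ large. Their initial values have unit norm and their inputs tend to zero. A subsequence therefore converges to a nonzero solution $(x_0,\psi_0)$ of \eqref{xpsi} with $v=0$, along which $x_0\wedge\psi_0\equiv0$.

Differentiating this identity gives $w\,\mathrm{Re}(\bar x_0\psi_0)\equiv0$. If $w\ne0$, then $\bar x_0\psi_0\equiv0$. By analyticity one factor vanishes identically, and by \eqref{xpsi} so does the other, a contradiction. Hence $w=0$.

As $t\to+\infty$, the extended solution tends to the equilibrium, at which $x=\rho i/\alpha$ and $x\wedge i=0$. So the constant $\tau$ is zero, and $d=k\tau-\dot w=0$.

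\end{document}
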